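# The Effective Dimension of Morse-Smale Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature of a Morse-Smale cell is the best affine approximation of a function on that cell. It is known to be estimable at the rate of a $d$-dimensional gradient. We ask whether the dimension has to appear. For $s$-smooth densities and regression functions with $d\le 4s-1-6/(s-1)$, we show that the minimax exponent is the one-dimensional exponent $(s-1)/(2s+1)$ if and only if the saddles of the cell satisfy an explicit eigenvalue inequality. When the inequality fails, a fractional effective dimension takes the place of 1. We determine it for all planar cells and for a large class of cells in higher dimensions. For $d>4s-6/(s-1)$, no cell has the one-dimensional exponent. In particular, with three derivatives the rate $n^{-2/7}$ is attainable, up to logarithms, through dimension 8, and is impossible from dimension 10 on.

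## 1 Introduction

Let $f$ be a density or a regression function of $d\ge2$ variables. Let $E$ be one of its Morse-Smale cells, the set of points whose gradient flow line runs from a given local minimum to a given mode. Chen, Genovese and Wasserman (2017) summarize $f$ on $E$ by the *signature*
$$\theta(f)=\operatorname*{argmin}_{(\theta_0,\theta_1)\in\mathbb R\times\mathbb R^d}\int_E\big(f(x)-\theta_0-\theta_1^Tx\big)^2dx .$$
This vector labels an edge of their signature graph. Under a uniform design it is also the population parameter of Morse-Smale regression. They estimate it at the rate $(\log n/n)^{2/(d+6)}$, by bounding the largest displacement of the boundary of $E$.

A signature is an average, however, and displacements of opposite signs cancel in it. So does it suffer from the curse of dimensionality at all? We find that it often does not, and that two mechanisms can bring the dimension back. The flow can funnel much of the boundary through a small region near a saddle, where there are few observations. In high dimensions, undetectable displacements can also add up at second order.

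*Main results.* Let $f$ have $s\ge3$ derivatives, and put $r(p)=(s-1)/(2s+p)$.

1. *Smoothness of cell integrals (Theorem 1).* Integrals over a cell admit a second-order expansion with a cubic remainder. Only the Morse-Smale condition is needed.
2. *Effective dimension (Theorems 2 and 3).* The Hessians at the saddles determine numbers $1\le\underline d\le\overline d$. No estimator has an exponent above $r(\underline d)$. A bias-corrected estimator attains every exponent below $\min\{r(\overline d),(3s-5)/(2s+d)\}$.
3. *A second-order obstruction (Theorem 2).* For every cell, the exponent is at most $(4s-6)/(4s+d)$.
4. *Exact exponents (Corollary 4).* For each $s$, these bounds decide exactly when the exponent is $r(1)$, in every dimension but one. They also give the exponent of every planar cell.

*Related work.* Morse-Smale regression is due to Gerber et al. (2013). The closest results to ours are Theorems 4–6 and Corollary 7 of Chen, Genovese and Wasserman (2017). They assume a definite normal Hessian along the cell boundaries, and they improve on the gradient rate only when the design has little mass there. We know of no earlier lower bound for signatures.

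Koltchinskii, Sakhanenko and Cai (2007) and Arias-Castro and Qiao (2026) estimate one flow line over a finite time, and gain one dimension by averaging along it. Qiao (2021) and Chen and Gao (2025) obtain one-dimensional rates for integrals over level sets and upper level sets. A regular level set is smooth and depends locally on $f$. A cell boundary has neither property.

Our correction and our mixture bound follow the theory of integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). From dynamics we borrow Mañé's (1977) dual form of transversality, the idea of the volume lemma of Bowen and Ruelle (1975), least squares shadowing (Wang, Hu and Blonigan, 2014), and integration by parts in response formulas (Ruelle, 1997; Ni, 2020). The effective dimension resembles the dimension formula of Kaplan and Yorke (1979).

## 2 Morse Theory

To avoid boundary effects, we take $f$ and its perturbations to be $\mathbb Z^d$-periodic on $\mathbb R^d$. We write $\|f\|_s$ for the $C^s$ norm, which is a Hölder norm when $s$ is not an integer.

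Let $\pi_t$ be the flow of $\nabla f$. The descending manifold $D(c)$ of a critical point $c$ consists of the points with $\pi_tx\to c$ as $t\to\infty$. The ascending manifold $A(c)$ is defined with $t\to-\infty$. A function is *Morse-Smale* if its critical points are nondegenerate and every $A(c)$ meets every $D(c')$ transversally.

Write $c\preceq c'$ if $A(c)\cap D(c')\neq\emptyset$. For a Morse-Smale function this is a partial order, along which the number of negative Hessian eigenvalues strictly increases. The manifolds are bounded, and
$$\overline{A(c)}=\bigcup_{c'\succeq c}A(c'),\qquad \overline{D(c)}=\bigcup_{c'\preceq c}D(c') \tag{1}$$
(Banyaga and Hurtubise, 2004, Chapter 6, lifted from the torus).

Fix a $C^\infty$ Morse-Smale function $f_0$, a local minimum $a$, and a mode $b\succ a$. The critical points of any $f$ near $f_0$ in $C^2$ correspond to those of $f_0$, and we give them the same names. Our cell is
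$$E(f)=A(a)\cap D(b).$$
The saddles that matter are those at which the flow can escape the cell:
$$\mathcal S^+=\{c: a\prec c\prec b,\ c\prec b'\text{ for a mode }b'\ne b\},$$
$$\mathcal S^-=\{c: a\prec c\prec b,\ a'\prec c\text{ for a local minimum }a'\ne a\}.$$
A saddle in both sets is counted once in each. A *chain* is a totally ordered subset of $\mathcal S^+$ or of $\mathcal S^-$.

## 3 Applications in Statistics

### 3.1 Morse-Smale Signatures and Regression

We observe $n$ independent copies from either of two models.

- *Density estimation.* $X$ has density $f$ on $[0,1]^d$, and $f_0$ is a positive density. We set $Y=1$.
- *Regression.* $X$ is uniform on $[0,1]^d$, $|Y|\le1$, $\mathbb E(Y\mid X)=f(X)$, and $\|f_0\|_0<1$.

In both models $\mathbb E\,Y\psi(X)=\int f\psi$. The local minimax risk is
$$R_n(\epsilon)=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta(f)|,$$
where the supremum is over all laws in the model with $\|f-f_0\|_s\le\epsilon$.

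With $\bar x=(1,x^T)^T$, the normal equations give
$$\theta(f)=\Omega(f)^{-1}\int_{E(f)}\bar xf(x)\,dx,\qquad \Omega(f)=\int_{E(f)}\bar x\bar x^Tdx. \tag{2}$$
It therefore suffices to estimate *cell integrals* $I(f)=\int_{E(f)}\phi(x,f(x))\,dx$ with smooth $\phi$. The volume and the mass of a cell are other examples.

### 3.2 A Bias-Corrected Estimator

We first replace the indicator of the cell by a smooth function. Let $U$ be the union of the $A(c)$ for which $b$ is the only mode $\succeq c$. Let $U'$ be the union of the $A(c)$ with $c\not\preceq b$. Both are computed for $f_0$. By (1), they are disjoint and closed, and $U$ is compact.

Choose a smooth, compactly supported $\chi_+$ that equals 1 near $U$ and 0 near $U'$. Define $\chi_-$ in the same way from $-f_0$ and $a$. For an integer $\tau\ge2$, put
$$I_\tau(f)=\int\phi(x,f(x))\,\chi_-(\pi_{-\tau}x)\,\chi_+(\pi_\tau x)\,dx .$$
We write $I_\tau',I_\tau'',I_\tau'''$ for its directional derivatives in $f$.

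At scale $h\le1$, we measure perturbations by
$$|\delta|_h=\max_{1\le j\le3}h^{j-2}\|\delta\|_j .$$
The *sensitivity* of a cube $Q$ of side comparable to $h$ is
$$\ell_Q=\sup\big\{|I_\tau'(\psi)|+|I_\tau''(\psi,\delta)|:\ \operatorname{supp}\psi\subset Q+\mathbb Z^d,\ |\psi|_h\le 1/h,\ |\delta|_h\le1\big\},$$
where $\psi,\delta\in C^4$.

We use periodized Daubechies wavelets of regularity greater than $s+4$, with approximation spaces $V_j$ and $h_j=2^{-j}$. The estimator corrects a pilot to second order. It omits the coefficients of very sensitive cubes, because they would add more variance than they remove bias.

**Algorithm 1.** *Input:* the data, $\phi$, and a target exponent $r$. Put $N=n/\log n$ and $\tau=\lceil C\log n\rceil$ with $C$ large.

1. Let $j_0$ be the smallest integer with $h_{j_0}^{2s+d}\le1/N$. Let $j_1\ge j_0$ be the smallest with $h_{j_1}^{s-1}\le N^{-r}$. Let $\psi_{jQ}$ denote the orthonormal basis of $V_{j_0}$ for $j=j_0$, and of $V_j\ominus V_{j-1}$ for $j>j_0$, indexed by supporting cubes with multiplicity.
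2. Split the data into three parts. From the first, compute the empirical projection $g$ of $f$ on $V_{j_0}$.
3. Compute the sensitivities $\ell_{jQ}$ at $g$, and set $\mathcal Q_j(\nu)=\{Q: h_j^{s-1}\ell_{jQ}\le\nu^{1-r}h_j^{2s+d}\}$.
4. Let $\hat\delta_j^\nu$ and $\tilde\delta_j^\nu$ be the empirical level-$j$ components of $f-g$ from the second and third parts, keeping only $Q\in\mathcal Q_j(\nu)$.
5. With $\nu_i=N^2h_i^{2s+d}$ and derivatives taken at $g$, output
$$\hat I=I_\tau(g)+\sum_{j=j_0}^{j_1}I_\tau'(\hat\delta_j^N)+\sum_{i,j}w_{ij}\,I_\tau''(\hat\delta_j^{\nu_i},\tilde\delta_i^N),$$
truncated to a large fixed interval. The last sum is over $j_0\le i\le j\le j_1$ with $h_j^{s-2}h_i^{s-1}>N^{-r}$. The weights are $w_{ii}=1/2$ and $w_{ij}=1$ for $i<j$.

## 4 Theoretical Analysis

Fix a large $M$. Let $\mathcal U=\{f:\|f-f_0\|_2<\epsilon_0,\ \|f\|_3<M\}$, with $\epsilon_0$ sufficiently small. Constants $C$ do not depend on $n,\tau,h$ or $f\in\mathcal U$. The notation $u\lesssim v$ means $u\le C\tau^Cv$.

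### 4.1 Smoothness of Cell Integrals

**Theorem 1 (Expansion of cell integrals).** *For $f\in\mathcal U$,*
$$|I(f)-I_\tau(f)|\le Ce^{-\tau/C},\qquad |I_\tau'(\psi)|\lesssim\|\psi\|_1 .$$
*If also $f,\psi,\delta\in C^4$ and $\|f\|_4\le Mh^{-2}$, then*
$$|I_\tau''(\psi,\delta)|\lesssim h\,|\psi|_h|\delta|_h,\qquad |I_\tau'''(\delta,\delta,\delta)|\lesssim h\,|\delta|_h^3 .$$

Derivatives of individual flow lines grow exponentially in $\tau$. Theorem 1 shows that only polynomial growth survives integration, so taking $\tau\asymp\log n$ costs only logarithms.

### 4.2 The Effective Dimension

For $c\in\mathcal S^+$, let $\Lambda_c$ be the sum of the positive eigenvalues of $\nabla^2f_0(c)$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the absolute values of the negative ones. For $c\in\mathcal S^-$, use $-f_0$ instead. For $0\le\kappa\le k$, put
$$\Sigma_c(\kappa)=\int_\kappa^k\lambda_{\lceil u\rceil}\,du .$$
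This is the total contraction at $c$ once the $\kappa$ strongest directions are removed. We call $c$ **balanced** if
$$\Lambda_c\ \ge\ \frac{s-1}{2s+1}\,(\lambda_1+\dots+\lambda_k). \tag{3}$$
For example, a saddle whose Hessian has trace zero satisfies (3) strictly, for all $s$ and $d$.

Let $\kappa_c(p)=\min\{\kappa: r(p)\Sigma_c(\kappa)\le\Lambda_c\}$. This function is continuous and nonincreasing in $p\ge1$. Hence the equations
$$\underline d=1+\max_c\kappa_c(\underline d),\qquad \overline d=1+\max_{\text{chains}}\ \sum_{c\in\text{chain}}\kappa_c(\overline d)$$
have unique solutions. We have $1\le\underline d\le\overline d$ and $\underline d<d$. Each equals 1 exactly when all saddles in $\mathcal S^\pm$ are balanced. They coincide whenever no chain contains two unbalanced saddles.

### 4.3 Minimax Rates for the Signature

**Theorem 2 (Lower bound).** *In either model, for every small $\epsilon>0$ there is $C$ such that, for large $n$,*
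$$R_n(\epsilon)\ge C^{-1}\max\big\{n^{-r(\underline d)},\ n^{-(4s-6)/(4s+d)}\big\}.$$

**Theorem 3 (Upper bound).** *Let $p>\overline d$. If (3) is strict for all saddles in $\mathcal S^\pm$, then $p=1$ is also allowed. Put $r=\min\{r(p),(3s-5)/(2s+d)\}$. In either model, for small $\epsilon$ and large $n$,*
$$R_n(\epsilon)\le C(\log n)^C\,n^{-r}.$$
*Algorithm 1 estimates every cell integral at this rate.*

We say that the *minimax exponent* is $r$ if
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\left|\frac{\log R_n(\epsilon)}{\log n}+r\right|=0 .$$

**Corollary 4.** *Let $d_s=4s-6/(s-1)$.*

1. *If $\underline d=\overline d$ and $r(\underline d)\le(3s-5)/(2s+d)$, the minimax exponent is $r(\underline d)$. The second condition always holds when $d\le d_s-1$.*
2. *If $d\le d_s-1$, the minimax exponent is $(s-1)/(2s+1)$ if and only if all saddles in $\mathcal S^\pm$ are balanced.*
3. *If $d>d_s$, then for every cell the risk exceeds $n^{-(s-1)/(2s+1)}$ by a power of $n$.*

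To see this, let $p\downarrow\overline d$ in Theorem 3. Then note that $r(1)\le(3s-5)/(2s+d)$ is equivalent to $d\le d_s-1$, and that $(4s-6)/(4s+d)<r(1)$ is equivalent to $d>d_s$.

#### 4.3.1 Example: Planar Cells

When $d=2$, no two saddles are comparable. With $\rho=\min_c\Lambda_c/\Sigma_c(0)$, the minimax exponent of every cell is
$$\min\left\{\frac{s-1}{2s+1},\ \frac{s-1+\rho}{2s+2}\right\}.$$
It approaches the gradient exponent $r(2)$ only as a saddle degenerates.

#### 4.3.2 Example: An Additive Density

Take $s=3$ and $f_0(x)=1+(2d)^{-1}\sum_i\cos2\pi x_i$. The cells are cubes, and all Hessian eigenvalues at critical points have the same absolute value. For $d\le4$ all saddles are balanced. For $5\le d\le18$ we get $\underline d=\overline d=(2d-6)/3$, since at this value of $p$ only the saddles with $k=d-1$ have $\kappa_c(p)>0$. So for $2\le d\le18$ the minimax exponent is
$$\min\{2/7,\ 3/(d+6)\},$$
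compared with the gradient exponent $2/(d+6)$.

## 5 Discussion

A signature can be much easier to estimate than the gradient that defines its cell, and the size of the gain can be read from the Hessians at the saddles. Three questions are not settled here.

- *High dimensions.* Corollary 4 leaves the one-dimensional rate undecided for $d=\lfloor d_s\rfloor$, which is $d=9$ when $s=3$. For larger $d$, our two exponents need not agree.
- *Chains of unbalanced saddles.* When $\underline d<\overline d$, we only bracket the exponent.
- *Adaptation.* Algorithm 1 uses $s$, $r$ and cutoffs chosen from $f_0$. We have not treated data-driven choices, unknown designs, or cells that meet the boundary of a domain.

## Appendix: Proofs

We use four standard facts.

- **(F1)** Suppose $f_m\to f_0$ in $C^2$, and forward flow segments of $f_m$ have endpoints tending to $x$ and $y$. Then a possibly broken flow line of $f_0$ runs from $x$ to $y$.
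- **(F2)** Smooth functions $C^2$-close to $f_0$ are Morse-Smale, with the same order $\preceq$ (Palis and Smale, 1970).
- **(F3)** A smooth vector field is smoothly linearizable near a zero whose eigenvalues are real and rationally independent (Sternberg, 1958).
- **(F4)** For $f$ bounded in $C^s$, the projections $P_j$ on $V_j$ satisfy $\|P_jf-f\|_m\le Ch_j^{s-m}$ for $m\le3$, and $\|P_jf\|_4\le C(1+h_j^{s-4})$. The wavelet coefficients of $f$ are $O(h_j^{s+d/2})$. Also $\|\sum_Qu_Q\psi_{jQ}\|_m\le Ch_j^{-d/2-m}\max_Q|u_Q|$ for $m\le4$ (Giné and Nickl, 2016, Chapter 4).

Lemmas 5–9 describe the space of orbits and lead to Theorem 1. Lemma 10 bounds the sensitivities and gives Theorem 3. Theorem 2 is proved last.

We choose a small radius $\eta$ first, and then $\epsilon_0$. Let $\Lambda(x)\ge0$ be the sum of the positive eigenvalues of $\nabla^2f(x)$. It is Lipschitz, uniformly over $\mathcal U$. Every statement below has a time-reversed version.

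### A.1 The Space of Orbits

**Lemma 5 (Itineraries).** *Each flow line of $f\in\mathcal U$ meets each ball $B(c,\eta)$ around a critical point during at most one time interval. The critical points so visited are totally ordered. The line spends time at most $C$ outside these balls, and the time integral of its distance to the critical set is at most $C$.*

*A forward segment from $\operatorname{supp}\chi_-$ to $\operatorname{supp}\nabla\chi_+$ visits only critical points in $\mathcal S^+\cup\{a\}$.*

*Proof.* In a ball $B(c,\eta_0)$ of fixed radius, $u(t)=|\pi_tx-c|^2$ satisfies
$$u''=4|\nabla^2f(c)(\pi_tx-c)|^2+O(u^{3/2})\ge u/C .$$
So $u$ is convex, and it decays exponentially away from the ends of each visit.

Suppose that, for arbitrarily small $\eta$ and $\epsilon_0$, a line returned to $B(c,\eta)$ after leaving $B(c,\eta_0)$. Then (F1) would give a broken loop for $f_0$, which is impossible. The ordering also follows from (F1). Outside the balls $f$ increases at rate at least $1/C$, which bounds the remaining time. The integral bound follows.

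For the last claim, (F1) gives a broken line from $\operatorname{supp}\chi_-$ through $c$ to a point outside $U\cup U'$. Its starting point forces $a\preceq c$. Its endpoint forces $c\preceq b$, and $c\preceq b'$ for another mode $b'$. ∎

We also use Lemma 5 with fixed multiples of $\eta$. It shows that flow lines have bounded length, so all orbits below lie in a fixed ball $\mathbb K$.

For $m\ge0$, let $\mathcal P_m\subset\mathbb R^{d(m+1)}$ be the $d$-dimensional manifold of segments $\mathbf x=(x_0,\dots,x_m)$ with $x_k=\pi_kx_0$. Its tangent space at $\mathbf x$ is the kernel of
$$(Lv)_k=v_{k+1}-F_kv_k,\qquad F_k=\nabla\pi_1(x_k),\quad 0\le k<m .$$

**Lemma 6 (Uniform transversality).** *There is $C_0$, independent of $\eta$, $m$ and the orbit, such that $|\xi|\le C_0|L^T\xi|$ for all $\xi$.*

*Proof.* Extend $\xi$ by zeros, so that $(L^T\xi)_k=\xi_{k-1}-F_k^T\xi_k$ for all $k\in\mathbb Z$. We first prove the inequality in the supremum norm.

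Suppose it fails along a sequence of functions tending to $f_0$. Normalize $\xi$, shift its largest entry to time 0, and pass to a limit using periodicity. We obtain a bounded nonzero solution of $\xi_{k-1}=F_k^T\xi_k$ along an orbit of $f_0$. Whenever $v_{k+1}=F_kv_k$, the product $\xi_{k-1}\cdot v_k$ is constant. Thus $\xi_{-1}$ annihilates every vector that decays forward or backward in time. By transversality these vectors span $\mathbb R^d$, a contradiction.

Now apply the supremum inequality to $e^{-\alpha|k-j|}\xi_k$, with $\alpha$ small. Absorbing the $O(\alpha)$ error gives
$$|\xi_j|\le C\sup_ke^{-\alpha|k-j|}|(L^T\xi)_k| .$$
Square and sum over $j$. ∎

A *tube* is the set of segments within supremum distance $\eta$ of some $\mathbf z\in\mathcal P_m$. By Lemma 5, for $m\le\tau$ the segments in $\mathbb K$ are covered by $\lesssim1$ tubes.

Let $\Pi$ be the orthogonal projection on $K=\ker L_{\mathbf z}$. For $\mathbf x,\mathbf y$ in the tube enlarged to radius $3\eta$, Taylor's theorem gives $|L_{\mathbf z}(\mathbf x-\mathbf y)|\le C\eta|\mathbf x-\mathbf y|$. By Lemma 6,
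$$|(1-\Pi)(\mathbf x-\mathbf y)|\le C\eta\,|\mathbf x-\mathbf y|, \tag{4}$$
with $C$ independent of $\eta$. So $\Pi$ is a chart on the enlarged tube, with a 2-Lipschitz inverse.

**Lemma 7 (Volume).** *The Jacobian $\mathcal J$ of $x_0\mapsto\mathbf x\in\mathcal P_m$ satisfies $\log\mathcal J=\int_0^m\Lambda(\pi_tx_0)\,dt+O(1)$. Consequently*
$$\int_{\mathbb K}\exp\Big(\int_0^\tau\Lambda(\pi_tx)\,dt\Big)dx\lesssim1 .$$

*Proof.* Write $L=[L_0\ \ L_1]$, where $L_0$ acts on $v_0$ and $L_1$ is unit triangular. With $R=L_1^{-1}L_0$,
$$\mathcal J^2=\det(1+R^TR)=\det(1+RR^T)=\det LL^T .$$

Compare $LL^T$ with a block diagonal matrix. For each visit of $T$ steps to $B(c,\eta)$, its block is the matrix $LL^T$ of the constant orbit at $c$. On the remaining $O(1)$ steps it is the identity. By Lemma 6, both matrices have spectrum in $[1/C,C]$. By Lemma 5, their difference has bounded trace norm. Hence their log determinants differ by $O(1)$.

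If $\mu_i$ are the Hessian eigenvalues at $c$, the block of that visit has determinant
$$\prod_i\sum_{k=0}^Te^{2k\mu_i}\asymp e^{2T\Lambda(c)} .$$
Summing over visits and using Lemma 5 proves the first claim. The integral of $\mathcal J$ is the volume of a part of $\mathcal P_\tau$ covered by $\lesssim1$ tubes. By (4), each has volume $O(\tau^{d/2})$. ∎

For $\mathcal Z\subset\mathcal P_m$, let $\mathsf e(\mathcal Z)$ be the Lebesgue measure of the set of its endpoints $x_m$. Let $\mathcal Z\oplus h$ be the set of segments within Euclidean distance $h$ of $\mathcal Z$.

**Lemma 8 (Orbits leaving a saddle).** *Fix $c\in\mathcal S^+$, $\kappa$ in the domain of $\Sigma_c$, and $\sigma>0$, and take $\eta$ small. Let $m\le\tau$, $h\le\eta$, and let $\mathcal Z\subset\mathcal P_m$ be a Borel set of segments in $\mathbb K$. Let $\mathcal Z_T$ consist of those with $\pi_{-t}x_0\in B(c,\eta)$ for $t=0,\dots,T$. Then*
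$$\mathsf e(\mathcal Z_T)\lesssim h^{-\kappa}\,e^{-(\Sigma_c(0)-\Sigma_c(\kappa)-\sigma)T}\,\mathsf e(\mathcal Z\oplus h).$$

*Proof.* The claim is trivial for $\kappa=0$ or for bounded $T$. Taking geometric means reduces it to the breakpoints and endpoints of $\Sigma_c$. So let $\kappa\ge1$ be an integer such that $-\lambda_1,\dots,-\lambda_\kappa$ lie strictly below the other eigenvalues of $H=\nabla^2f_0(c)$. Let $P$ be the projection on their eigenspace.

It suffices to treat one tube, centered at some $\mathbf z\in\mathcal Z_T$. In the chart $\Pi$, Lemma 7 and Liouville's formula show that $\mathsf e$ has density comparable to $\exp\int_0^m(\Delta f-\Lambda)$. By Lemma 5, this varies by a bounded factor on the enlarged tube. We may therefore use Lebesgue measure on $K$ in place of $\mathsf e$.

For $u$ in the range of $P$, let $v$ be the minimum-norm solution of
$$v_{j+1}-F_jv_j=u\,1\{j=-1\},\qquad -T\le j<m,$$
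along the orbit of $\mathbf z$. Lemma 6 gives $|v|\le C_0|u|$. For $j<0$ the matrix $F_j$ is close to $e^H$, so
$$|PF_jv_j|\le e^{-\lambda_\kappa}|Pv_j|+o(1)|u|\qquad(\eta\to0).$$
For large $T$, iteration gives $|PF_{-1}v_{-1}|\le|u|/2$, and hence $|Pv_0|\ge|u|/2$. The restrictions of these solutions to $[0,m]$ form a $\kappa$-dimensional subspace $K'\subset K$, on which $|v|\le2C_0|Pv_0|$.

Slice the chart by translates of $K'$. By (4), every chord or tangent vector $w$ of a slice satisfies $|w|\le4C_0|Pw_0|$. The cone $\{y:|y|\le4C_0|Py|\}$ is mapped strictly into itself by $e^{-H}$, and so into itself by all nearby matrices. On the part of a slice in $\mathcal Z_T$, chords and tangents therefore stay in this cone for $T$ backward steps.

It follows that $\mathbf x\mapsto P\pi_{-T}x_0$ is injective there. On the cone, each backward step acts on $Py$ as $e^{-H}$, up to a relative error $o(1)$. So the Jacobian of this map is at least $C^{-1}e^{(\lambda_1+\dots+\lambda_\kappa-\sigma)T}$. Its image is bounded. Thus each slice meets $\mathcal Z_T$ in $\kappa$-volume at most $Ce^{-(\lambda_1+\dots+\lambda_\kappa-\sigma)T}$.

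A slice that meets $\mathcal Z_T$ in the tube contains a disc of radius $h/2$ inside $\mathcal Z\oplus h$. Fubini's theorem finishes the proof. ∎

We now let $\mathbf x=(x_{-\tau},\dots,x_\tau)$ range over all sequences. Orbits are the zeros of the map $\mathcal E$ with components
$$\mathcal E_k=x_k-\pi_1(x_{k-1}),\qquad \mathcal E_{-k}=x_{-k}-\pi_{-1}(x_{1-k}),\qquad 1\le k\le\tau .$$
For a function $W(\mathbf x)$ with compact support in $x_{-\tau}$, let $\langle W\rangle$ be its integral over orbits with respect to $dx_0$.

On an orbit, $\nabla\mathcal E$ equals $L$ up to multiplying block rows by bounded matrices with bounded inverses. So $(\nabla\mathcal E\nabla\mathcal E^T)^{-1}$ is uniformly bounded there.

**Lemma 9 (Differentiation).** *Let the $2\tau$ step maps vary with a real parameter in a $C^2$ way, possibly differently at each step, and let $W$ vary in a $C^1$ way. With dots denoting parameter derivatives, the derivative of $\langle W\rangle$ is*
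$$\langle\dot W+\operatorname{div}(WZ)\rangle,\qquad Z=-\nabla\mathcal E^T(\nabla\mathcal E\nabla\mathcal E^T)^{-1}\dot{\mathcal E}.$$

*Proof.* The map $\mathbf x\mapsto(x_0,\mathcal E)$ is triangular and preserves volume. So $\langle W\rangle$ and its derivative are the limits of $\int W\varphi(\mathcal E)\,d\mathbf x$ and its derivative, as a mollifier $\varphi$ concentrates at 0. Since $\nabla\mathcal E\,Z=-\dot{\mathcal E}$, the parameter derivative of $\varphi(\mathcal E)$ is $-Z\cdot\nabla(\varphi\circ\mathcal E)$. Integrate by parts and pass to the limit. ∎

**Proof of Theorem 1.** Suppose $\chi_+(\pi_\tau x)\ne1\{x\in D(b)\}$. Then the orbit has not entered the $\eta$-ball of any mode by time $\tau$, so $\int_0^\tau\Lambda\ge\tau/C-C$. By Lemma 7, such points of $\mathbb K$ have measure at most $Ce^{-\tau/C}$. The same holds for $\chi_-$, which proves the first bound.

We have $I_\tau=\langle W\rangle$ with $W=\phi(x_0,f(x_0))\chi_-(x_{-\tau})\chi_+(x_\tau)$. By the chain rule, $I_\tau'(\psi)=\sum_{|k|\le\tau}\langle W_k\rangle$. Here $W_0=\partial_2\phi\,\psi(x_0)\chi_-\chi_+$, and for $k\ge1$
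$$W_k=\phi\,\chi_-\,\nabla\chi_+(x_\tau)^T\,\nabla\pi_1(x_{\tau-1})\cdots\nabla\pi_1(x_k)\,\partial_\psi\pi_1(x_{k-1}),$$
$$\partial_\psi\pi_1(y)=\int_0^1\nabla\pi_{1-t}(\pi_ty)\,\nabla\psi(\pi_ty)\,dt. \tag{5}$$
Negative $k$ are symmetric. Since $\|\nabla\pi_1(y)\|\le\exp\int_0^1\Lambda(\pi_ty)\,dt$, on orbits we have $|W_k|\le C\|\psi\|_1\exp\int_k^\tau\Lambda$. Lemma 7 now bounds $I_\tau'$.

For the higher derivatives, normalize $|\psi|_h=|\delta|_h=1$ and use $x/h$ as the space variable. Consider the vector field of $f+\zeta_1\psi+\zeta_2\delta$ in this variable. At $\zeta=0$, its derivatives of orders 1 to 3 in $(x/h,\zeta)$ are bounded. By the variational equations, the same is true of its flow for $|t|\le1$.

It follows that the rescaled field $Z$ and its first two derivatives are $\lesssim1$ on orbits. Indeed, they are built from these bounded derivatives and from $(\nabla\mathcal E\nabla\mathcal E^T)^{-1}$, in $O(\tau)$ variables.

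Let $\mathcal T_\delta W=\dot W+\operatorname{div}(WZ)$ be the operator of Lemma 9 for the family $f+\zeta\delta$. Rescaling does not change it. The function $W_k$ has $O(\tau)$ factors, of which $\mathcal T_\delta^2$ differentiates at most two. Its last factor, or $\psi(x_0)$ when $k=0$, is $O(h)$ together with two rescaled derivatives. Hence, for $k\ge0$,
$$|W_k|+|\mathcal T_\delta W_k|+|\mathcal T_\delta^2W_k|\lesssim h\exp\int_k^\tau\Lambda(\pi_tx_0)\,dt. \tag{6}$$
Integrate using Lemma 7 and sum over $k$. ∎

### A.2 The Upper Bound

Call $p\ge1$ *admissible* if there are numbers $\kappa_c$ with $r(p)\Sigma_c(\kappa_c)<\Lambda_c$ for all $c$, and with $1+\sum\kappa_c\le p$ along every chain. Every $p$ in Theorem 3 is admissible: take $\kappa_c=\kappa_c(\overline d)$. Every number larger than an admissible one is admissible.

**Lemma 10 (Sensitivities).** *Let $p$ be admissible, $r=r(p)$ and $q=1/(1-r)$. Let $h$ be small and $f\in\mathcal U$, with $\|f\|_4\le Mh^{-2}$. For any family of cubes of side comparable to $h$ with bounded overlap modulo $\mathbb Z^d$,*
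$$\sum_Q\ell_Q^{\,q}\lesssim h^{(q-1)(d-p)} .$$

*Proof.* We split $I_\tau'$ into $\lesssim1$ pieces and prove the bound for the sensitivities of each piece. Those of $\langle W_0\rangle$ are $\lesssim h^d$, which suffices. By symmetry it remains to treat $\langle W_k\rangle$ with $k\ge1$.

Choose two functions with bounded derivatives, held fixed when $f$ is varied.

- $\tilde\Lambda$ is bounded and equals $\Lambda(c)$ on each $B(c,\eta)$.
- $\vartheta$ takes values in $[0,1]$. It vanishes on $B(c,\eta)$ for the critical points $c\notin\mathcal S^+\cup\{a\}$, and equals 1 outside the doubles of these balls.

Put $S=\sum_{0\le j<k}\tilde\Lambda(x_j)$. By Lemma 5, $S=\int_0^k\Lambda+O(1)$ on orbits. Let $\beta\ge0$ be smooth and supported in $[-1,1]$, with integer translates summing to 1. Set
$$\omega_m=\beta(S-m)\prod_{0\le j<k}\vartheta(x_j).$$
The last claim of Lemma 5 gives $\langle W_k\rangle=\sum_m\langle\omega_mW_k\rangle$, for $f$ and for nearby functions. The sum has $O(\tau)$ terms. Let $\ell_{Q,m}$ be the sensitivities of the $m$th term. We bound them in two ways.

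*The sum.* Let $\psi$ be supported in $Q+\mathbb Z^d$. By (5), the bound (6) gains the factor
$$t_Q=\int_{k-1}^k1\{\pi_tx_0\in Q+\mathbb Z^d\}\,dt,$$
and $\sum_Qt_Q\le C$. Since $|\psi|_h\le1/h$, Lemma 7 gives
$$\sum_Q\ell_{Q,m}\lesssim\int_{\mathbb K}1\{|S-m|\le1\}\exp\Big(\int_k^\tau\Lambda\Big)dx_0\lesssim e^{-m}. \tag{7}$$

*The maximum.* The weight $\omega_m$ depends only on $x_0,\dots,x_{k-1}$. So $\langle\omega_mW_k\rangle$ is the derivative of $\langle\omega_mW\rangle$ when $\psi$ perturbs only the $k$th step. By Lemma 9 it equals $\langle\operatorname{div}(\omega_mWZ_k)\rangle$, where $Z_k$ is the corresponding field.

This integrand contains no product of Jacobian matrices. By the rescaling used for (6), both it and its image under $\mathcal T_\delta$ are $\lesssim|\psi|_h\,t_Q$. Therefore
$$\ell_{Q,m}\lesssim h^{-1}\sup_y\operatorname{Leb}\{x_0\in\mathbb K:\ \mathbf x\in\operatorname{supp}\omega_m,\ x_{k-1}\in B(y,Ch)\}.$$

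Split this set into $\lesssim1$ parts according to the integer time intervals spent in the balls $B(c,\eta/2)$. Let $T_c$ be their lengths. Only $a$ and a chain in $\mathcal S^+$ occur, and $m=\sum_c\Lambda(c)T_c+O(1)$. Set $\kappa_a=0$, $\Sigma_a=0$ and $\Lambda_a=\Delta f_0(a)$.

Apply Lemma 8 to the saddles in the order of their visits. At each stage, $\mathcal Z$ consists of the segments that start when the current visit ends, make the prescribed later visits, and end in the prescribed ball around $y$. Passing to $\mathcal Z\oplus h$ enlarges all these radii by at most $h$, so the lemma applies again. After at most $d$ stages only the condition $x_{k-1}\in B(y,Ch)$ remains. The endpoints thus have measure
$$\lesssim h^{d-\sum\kappa_c}\exp\Big(-\sum_c\big(\Sigma_c(0)-\Sigma_c(\kappa_c)-\sigma\big)T_c\Big).$$
By Liouville's formula, the Jacobian from endpoint to starting point is at most $C\exp\sum_c(\Sigma_c(0)-\Lambda_c+\sigma)T_c$.

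For small $\sigma$ and $\epsilon_0$, admissibility gives
$$\Sigma_c(\kappa_c)-\Lambda_c+2\sigma\le(1/r-1)\Lambda(c).$$
Combining these bounds,
$$\max_Q\ell_{Q,m}\lesssim h^{d-p}e^{(1/r-1)m}. \tag{8}$$
Finally, $\sum_Q\ell_{Q,m}^q\le(\max_Q\ell_{Q,m})^{q-1}\sum_Q\ell_{Q,m}$. Since $(q-1)(1/r-1)=1$, the exponentials in (7) and (8) cancel. ∎

**Proof of Theorem 3.** Increasing $p$ if necessary, assume $r=r(p)\le(3s-5)/(2s+d)$. Write $h=h_{j_0}$. The symbol $\lesssim$ now hides powers of $\log n$.

*Part 1: Expansion around the pilot.* By Bernstein's inequality, with probability at least $1-1/n$ all coefficients of $g-P_{j_0}f$ are $O(h^{s+d/2})$. We condition on such a $g$. The complementary event contributes $O(1/n)$ to the risk.

Put $\delta=P_{j_1}f-g=\sum_j\delta_j$, split by level. By (F4), the coefficients of $\delta_j$ are $O(h_j^{s+d/2})$, and $|\delta|_h\le Ch^{s-2}$.

For large $M$ and $n$ and for $\epsilon<\epsilon_0/2$, the segment from $g$ to $g+\delta$ lies in $\mathcal U$. Its $C^4$ norms are at most $C(1+h_{j_1}^{s-4})\le Mh^{-2}$. This uses $h_{j_1}\ge C^{-1}h^{(3s-5)/(s-1)}$ and the inequality $(4-s)(3s-5)\le2(s-1)$, valid for $s\ge3$.

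Theorem 1 gives
$$|I(f)-I_\tau(g+\delta)|\lesssim n^{-1}+h_{j_1}^{s-1}\lesssim N^{-r}.$$
It also bounds the cubic Taylor remainder by $\lesssim h^{3s-5}\le N^{-r}$. Finally, for $i\le j$ we have $|\delta_i|_{h_j}\le Ch_i^{s-1}/h_j$, so
$$|I_\tau''(\delta_j,\delta_i)|\lesssim h_j^{s-2}h_i^{s-1}.$$
Each pair omitted by Algorithm 1 therefore contributes $\lesssim N^{-r}$. There are $O(\log^2n)$ terms in all, so it remains to bound the error of each retained term.

*Part 2: Linear terms.* Put $y_Q=h_j^{s-1}\ell_{jQ}$. Since $q(s-1)=(q-1)(2s+p)$, Lemma 10 gives $\sum_Qy_Q^q\lesssim h_j^{(q-1)(2s+d)}$. As $1<q<2$, the threshold defining $\mathcal Q_j(\nu)$ yields
$$h_j^{s-1}\sum_{Q\notin\mathcal Q_j(\nu)}\ell_{jQ}\lesssim\nu^{-r},\qquad h_j^{-d-2}\sum_{Q\in\mathcal Q_j(\nu)}\ell_{jQ}^2\lesssim\nu^{1-2r}. \tag{9}$$
The empirical coefficients are unbiased, and their covariance matrix has norm at most $C/n$. Also $|I_\tau'(\psi_{jQ})|\le Ch_j^{-d/2-1}\ell_{jQ}$. By (9) with $\nu=N$, the estimate $I_\tau'(\hat\delta_j^N)$ of $I_\tau'(\delta_j)$ has bias and standard deviation $\lesssim N^{-r}$.

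*Part 3: Quadratic terms.* Write $\hat u=\hat\delta_j^{\nu_i}$, $u=\mathbb E\hat u$ and $\tilde v=\tilde\delta_i^N$. The error is
$$I_\tau''(\hat u-u,\tilde v)+I_\tau''(u,\tilde v-\delta_i)+I_\tau''(u-\delta_j,\delta_i).$$
By (9), the third term is $\lesssim\nu_i^{-r}h_i^{s-1}/h_j$. For the second, $|u|_{h_i}\le C$ by (F4). So Part 2 applies to the linear functional $I_\tau''(u,\cdot)$ and gives root mean square $\lesssim N^{-r}$.

For the first term, take a signed sum of the $\psi_{iQ'}$ as the second argument in the definition of $\ell_{jQ}$. This gives
$$\sum_{Q'}|I_\tau''(\psi_{jQ},\psi_{iQ'})|\le Ch_j^{-d/2-2}\,h_i^{-d/2-1}\,\ell_{jQ}.$$
The coefficients of $\tilde v$ have second moments at most $C/N$, and they are independent of $\hat u$. By Minkowski's inequality and (9), the first term has second moment
$$\lesssim N^{-2}h_j^{-2}h_i^{-d-2}\nu_i^{1-2r}=\big(\nu_i^{-r}h_i^{s-1}/h_j\big)^2 .$$

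It remains to check that $\nu_i^{-r}h_i^{s-1}/h_j\le N^{-r}$ for the retained pairs. Write $h_i=N^{-x}$, $h_j=N^{-y}$ and $x_*=1/(2s+d)$. We need
$$r(1-x/x_*)+(s-1)x-y\ge0$$
on the triangle $x_*\le x\le y$, $(s-1)x+(s-2)y\le r$. The left side is affine, so we check the vertices.

- At the two vertices with $x=x_*$, the bound $r\le(3s-5)x_*$ gives $y\le2x_*\le(s-1)x_*$.
- At $x=y=r/(2s-3)$, the left side is $x\,(3s-5-r/x_*)\ge0$.

This proves $\mathbb E|\hat I-I(f)|\lesssim N^{-r}$.

For small $\epsilon$, the cell $E(f)$ contains a fixed ball, so $\Omega(f)$ is uniformly positive definite. Substitute the estimates into (2), truncating the eigenvalues of the estimated matrix from below. This gives the same rate for $\theta(f)$. ∎

### A.3 The Lower Bound

The residual in a signature changes sign, so moving a boundary need not move the signature. The next lemma replaces the signature by an integral with a nonnegative weight.

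**Lemma 11 (Reduction).** *Let $f_1$ be a smooth function in the model with $\|f_1-f_0\|_s<\epsilon/2$. Let $G$ be smooth, and put $J(f)=\int_{E(f)}G(f_1(x))\,dx$. There are $\epsilon_1,C>0$ with the following property.*

*Let $\delta_1,\dots,\delta_l$ have disjoint supports, and let $\delta_\xi=\sum\xi_i\delta_i$ with independent uniform signs. Suppose that, for all $\xi$,*
$$\|\delta_\xi\|_s\le\epsilon_1,\qquad G(f_1+\delta_\xi)=G(f_1),\qquad n^2\sum_i\|\delta_i\|_{L^2}^4\le\epsilon_1 .$$
*If $|J(f_1+\delta_\xi)-J(f_1)|\ge\Delta$ with probability at least $1/2$, then $R_n(\epsilon)\ge\Delta/C$.*

*Proof.* Take a small closed ball $O\subset E(f_1)$. It remains in the cell under small $C^2$ perturbations. For a small $\epsilon_2$, choose $g_1,\dots,g_{d+1}$ supported in $O+\mathbb Z^d$, with $\int_O\bar xg_i$ equal to $\epsilon_2$ times the $i$th unit vector. Put $g_0=0$ and $g_{d+2}=\epsilon_2G(f_1)$.

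Let $f$ be $f_1$ or $f_1+\delta_\xi$. Then $E(f+g_i)=E(f)$ for all $i$. For $i\le d+1$, only lines through translates of $O$ change, and they keep their endpoints. For $i=d+2$, the gradient is multiplied by a positive function. By (2),
$$\theta(f+g_i)-\theta(f)=\Omega(f)^{-1}\int_{E(f)}\bar xg_i .$$
These differences determine $\Omega(f)^{-1}$, and then $J(f)$, in a Lipschitz way.

In the density model we subtract from each perturbation its mean. This changes no cell, and shifts these differences by known constants. In the regression model we take $Y\in\{-1,1\}$. In both cases the density of one observation is affine in $f$ and bounded below.

Fix $i$, and compare the sample law at $f_1+g_i$ with the mixture over $f_1+g_i+\delta_\xi$. There is a Gram matrix $\Gamma$, bounded above by $C\operatorname{diag}(\|\delta_j\|_{L^2}^2)$, such that
$$1+\chi^2=\mathbb E(1+\xi^T\Gamma\xi')^n\le\mathbb E\,e^{n\xi^T\Gamma\xi'}\le\det(1-n^2\Gamma^2)^{-1/2}.$$
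The last step bounds the moment generating function of a sign by the Gaussian one, twice. For small $\epsilon_1$, the total variation distance is therefore at most $\alpha=1/(7(d+3))$.

Suppose an estimator has maximal risk $R$. By Markov's inequality, under the mixture it lies within $R/\alpha$ of both $\theta(f_1+g_i)$ and $\theta(f_1+g_i+\delta_\xi)$ with probability at least $1-3\alpha$. By a union bound, these two vectors are within $2R/\alpha$ of each other for all $i$ with probability greater than $1/2$. Hence $\Delta\le CR$. ∎

**Lemma 12 (Separating saddles).** *The set $\mathcal S^+\cup\mathcal S^-$ is nonempty. Every maximal element $c'$ of $\mathcal S^+$ has one positive Hessian eigenvalue. One branch of $A(c')$ ends at $b$, and the other at a different mode.*

*Proof.* Let $c'\succeq a$ be maximal among the critical points that lie below both $b$ and another mode. Each point of a small sphere around $c'$ in $A(c')$ flows to a critical point that either lies below no mode but $b$, or does not lie below $b$. By (1), these alternatives define open subsets of the sphere, and both are nonempty. So the sphere is disconnected and consists of two points. By transversality, both flow to modes. In particular $c'\ne a$, since $d\ge2$.

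If $\mathcal S^+$ and $\mathcal S^-$ were both empty, it would follow that $b$ is the only mode above $a$, and $a$ the only minimum below $b$. Then $\overline{E(f_0)}=\overline{A(a)}=\overline{D(b)}$. By (1), almost every point near $\overline{A(a)}$ flows to a mode above $a$, and hence to $b$. So this nonempty compact set would be open in $\mathbb R^d$, which is impossible. ∎

For such a $c'$, each regular point $x_*$ of $D(c')$ has a *flow box*. This is a chart $(t,v)\in\mathbb R\times\mathbb R^{d-1}$ around $x_*$ in which the gradient is $\partial_t$ and $\{t=0\}$ is a level set. We choose it so that $D(c')$ is $\{v_1=0\}$ and $D(b)$ is $\{v_1>0\}$.

**Proof of Theorem 2.** Throughout, $\epsilon_3$ is a small constant, and perturbations are extended periodically.

*Part 1: Bounds valid for every cell.* By Lemma 12 and symmetry, assume $\mathcal S^+\ne\emptyset$. Take $f_1=f_0$ and a flow box inside $A(a)$, around a point $x_*\in A(a)\cap D(c')$. Let $G\ge0$ be nonzero and supported in $(f_0(a),f_0(x_*))$.

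Let $\delta$ be a small perturbation supported in the part $t>0$ of the box. Let $\Psi$ be the map it induces on $v$, from entrance to exit. A line passes through the box at most once, so
$$J(f_0+\delta)-J(f_0)=\int w(v)\big(1\{\Psi_1(v)>0\}-1\{v_1>0\}\big)dv .$$
Here $w$ is smooth and positive. It is the integral of $G(f_0)$ along the backward orbit of $(0,v)$, weighted by the volume element.

Place $l\asymp h^{2-d}$ points $v^i$ on $\{v_1=0\}$, at mutual distances at least $3h$. With $u=(v-v^i)/h$, consider the perturbation $h^2B$, where
$$B(t,u)=\big(\zeta_1\alpha_1(t)u_1^2+\zeta_2\alpha_2(t)u_1\big)\beta(u).$$
Here $\beta\ge0$ is supported in the unit ball, with $\beta(0)>0$. The $\alpha_j\ge0$ are nonzero bumps in $t>0$, with $\alpha_1$ supported before $\alpha_2$. The cylinders $|u|\le1$ are invariant, so their effects on $J$ add.

In one cylinder, the equation for $du/dt$ is smooth in $(\zeta,h,v^i)$, including at $h=0$. There it reads
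$$du/dt=\mathsf g(t)\nabla_uB,$$
where $\mathsf g$ is the Gram matrix of the gradients of the coordinates $v_j$. So the effect of the $i$th cylinder is $h^{d-1}e_i(\zeta_1,\zeta_2)$, where $e_i(0,0)=0$ and $e_i$ is smooth in $(\zeta,h,v^i)$.

Consider $h=0$, and put $\gamma_j=\int\mathsf g_{11}\alpha_j\,dt>0$. The first bump fixes $\{u_1=0\}$ pointwise, and multiplies small values of $u_1$ by $\exp(2\zeta_1\gamma_1\beta)$. The second moves points across this hyperplane by $\zeta_2\gamma_2\beta$, to first order. Hence
$$\partial_2e_i(\zeta_1,0)=w(v^i)\,\gamma_2\int_{u_1=0}\beta\,e^{-2\zeta_1\gamma_1\beta}.$$
For small $h$, uniformly in $i$, it follows that
$$\partial_2e_i(0)\ge1/C,\qquad \partial_1\partial_2e_i(0)\le-1/C. \tag{10}$$

Put $\zeta=\epsilon_3h^{s-2}$. For $|\zeta_1|,|\zeta_2|\le\zeta$, the total perturbation has $C^s$ norm at most $C\epsilon_3$. Each cylinder contributes squared $L^2$ norm at most $C\epsilon_3^2h^{2s+d-1}$.

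First take $(\zeta_1,\zeta_2)=(0,\zeta)$ in all cylinders, and regard the sum as a single perturbation. Its squared $L^2$ norm is at most $C\epsilon_3^2h^{2s+1}$, and it changes $J$ by at least $h\zeta/C$. Lemma 11 with $h=n^{-1/(2s+1)}$ gives
$$R_n(\epsilon)\ge n^{-r(1)}/C. \tag{11}$$

Next take $(\zeta_1,\zeta_2)=\xi_i(\pm\zeta,\zeta)$ in the $i$th cylinder. Odd terms vanish in expectation. By (10), for one choice of the common sign $\pm$, the mean change in $J$ has absolute value at least $h\zeta^2/C$. Its standard deviation is at most $Ch^{d/2}\zeta$, which is of smaller order when $d>2s-2$. Moreover
$$n^2\sum_i\|\delta_i\|_{L^2}^4\le C\epsilon_3^4\,n^2h^{4s+d}.$$
Lemma 11 with $h=n^{-2/(4s+d)}$ gives $R_n(\epsilon)\ge n^{-(4s-6)/(4s+d)}/C$. When $d\le2s-2$, this bound already follows from (11).

*Part 2: An unbalanced saddle.* By (11), we may assume $\underline d>1$. By symmetry, some $c\in\mathcal S^+$ then satisfies $r(\underline d)\Sigma_c(\underline d-1)=\Lambda_c$.

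Perturb $f_0$ slightly to a smooth $f_1$ whose Hessian eigenvalues at $c$ are rationally independent, with larger $\lambda_i$ and smaller $\Lambda_c$. By (F2), the order $\preceq$ is unchanged. From now on all quantities refer to $f_1$. The equation
$$r(p)\,\Sigma_c(p-1)=\Lambda_c \tag{12}$$
has a solution $p\ge\underline d$. It suffices to prove the lower bound $n^{-r(p)}/C$.

By (F3), there is a chart $(y,z)\in[-1,1]^k\times[-1,1]^{d-k}$ around $c$ in which the flow is diagonal and linear. It multiplies $y_i$ by $e^{-\lambda_it}$, and multiplies volume in $z$ by $e^{\Lambda_ct}$.

The set $A(a)\cap D(c)$ is nonempty and open in $D(c)$. Choose a point $(y^0,0)$ in it with all $y^0_i\ne0$, and a small box $O\subset A(a)$ around that point. Let $G\ge0$ equal 1 on $f_1(O)$ and vanish on a neighborhood of $[f_1(c),\infty)$.

We next choose a point $x_*$, a neighborhood $V$ of it, and a function $\varrho$ on $V$.

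- If $k=d-1$, take $x_*=c$ and $\varrho=\pm z$. Let $V$ be a coordinate box that is thin in $y$.
- Otherwise, take a maximal $c'\succ c$ in $\mathcal S^+$, and a point $x_*\in A(c)\cap D(c')$ in the chart. Let $V$ be a flow box at $x_*$, and let $\varrho=v_1$.

In both cases $\nabla f_1\cdot\nabla\varrho=\mu\varrho$ for a constant $\mu\ge0$, and $\partial_z\varrho(x_*)\ne0$ by transversality. By Lemma 12, a line leaving $V$ ends at $b$ exactly when $\varrho>0$. It does not return to a small neighborhood $V'$ of $x_*$, because $f_1$ increases along it.

Put $h=e^{-\lambda_{\lceil p-1\rceil}T}$, and choose $T$ so that $h^{2s+p}e^{-\Sigma_c(p-1)T}=1/n$. Define
$$\mathcal Y=\{(y,z)\in V':\ |y_i|\le e^{-\lambda_iT}\text{ for all }i,\ |\varrho|\le h\}.$$
Let $\omega$ be a mollified indicator that equals 1 within distance $h$ of $\mathcal Y$ and vanishes beyond distance $3h$, with $\|\omega\|_j\le C_jh^{-j}$. Set
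$$\delta=\gamma\varrho\omega,\qquad \gamma=\epsilon_3h^{s-1}.$$
Then $\|\delta\|_s\le C\epsilon_3$ and $G(f_1\pm\delta)=G(f_1)$. Also
$$\|\delta\|_{L^2}^2\le C\epsilon_3^2h^{2s+1}\prod_{i\le k}\max(h,e^{-\lambda_iT})=C\epsilon_3^2h^{2s+p}e^{-\Sigma_c(p-1)T}=C\epsilon_3^2/n .$$

Along the flow of $f_1+\delta$ in $V$,
$$\dot\varrho=\big(\mu+O(\gamma/h)\big)\varrho+\gamma\omega|\nabla\varrho|^2. \tag{13}$$
Positive values of $\varrho$ thus stay positive. Backward orbits from $\{G(f_1)>0\}$ do not meet the perturbation. So no point of this set leaves the cell.

We now count points that enter it. Fix a smaller neighborhood $V''$ of $x_*$ and a small $\epsilon_4$. Consider the $x\in O$ with
$$\pi_Tx\in V'',\qquad -\epsilon_4\gamma<\varrho(\pi_Tx)<0 .$$
They lie outside $E(f_1)$. Integrating first in $z$ shows that, for large $T$, they have measure at least $\gamma e^{-\Lambda_cT}/C$.

Their unperturbed orbits lie in $\mathcal Y$ during $[T,T+t_1]$, for a fixed $t_1>0$. They do not meet $\operatorname{supp}\omega$ before time $T-C$. When $k<d-1$, this is because $|z|$ is bounded below on that support. When $k=d-1$, it is because $|y_k|\le Ce^{-\lambda_kT}$ there, while $y_k^0\ne0$.

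By Grönwall's inequality, the perturbed orbits stay within $C\gamma<h$ of the unperturbed ones until time $T+t_1$. So $\omega=1$ along them during $[T,T+t_1]$. By (13), they have $\varrho\ge-C\epsilon_4\gamma$ at time $T$. For small $\epsilon_4$, (13) then gives $\varrho>0$ at time $T+t_1$. These points therefore belong to $E(f_1+\delta)$.

Using (12), we conclude that
$$J(f_1+\delta)-J(f_1)\ge C^{-1}h^{s-1}e^{-\Lambda_cT}=C^{-1}\big(h^{2s+p}e^{-\Sigma_c(p-1)T}\big)^{r(p)}=C^{-1}n^{-r(p)} .$$
Lemma 11 with $l=1$ completes the proof. ∎

## References

Arias-Castro, E. and Qiao, W. (2026). Confidence bands for the gradient lines of a density function. arXiv:2606.14087.

Banyaga, A. and Hurtubise, D. (2004). *Lectures on Morse Homology*. Kluwer.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

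Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Bowen, R. and Ruelle, D. (1975). The ergodic theory of Axiom A flows. *Invent. Math.* 29.

Chen, X. and Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Chen, Y.-C., Genovese, C. R. and Wasserman, L. (2017). Statistical inference using the Morse-Smale complex. *Electron. J. Stat.* 11. arXiv:1506.08826.

Gerber, S., Rübel, O., Bremer, P.-T., Pascucci, V. and Whitaker, R. T. (2013). Morse-Smale regression. *J. Comput. Graph. Statist.* 22.

Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Kaplan, J. L. and Yorke, J. A. (1979). Chaotic behavior of multidimensional difference equations. *Lecture Notes in Math.* 730.

Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Ann. Statist.* 35.

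Mañé, R. (1977). Characterizations of AS diffeomorphisms. *Lecture Notes in Math.* 597.

Ni, A. (2020). Fast differentiation of hyperbolic chaos. arXiv:2009.00595.

Palis, J. and Smale, S. (1970). Structural stability theorems. *Proc. Sympos. Pure Math.* 14.

Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. *Bernoulli* 27.

Ruelle, D. (1997). Differentiation of SRB states. *Comm. Math. Phys.* 187.

Sternberg, S. (1958). On the structure of local homeomorphisms of Euclidean $n$-space, II. *Amer. J. Math.* 80.

Wang, Q., Hu, R. and Blonigan, P. (2014). Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. *J. Comput. Phys.* 267.
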